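\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\rr}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\op}{\mathcal L}
\newcommand{\EE}{\mathbf E}
\newcommand{\wdh}{\widehat}
\newcommand{\wdt}{\widetilde}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\para}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill$\Box$\par\medskip}

\begin{document}
\title{Nondegenerate Scalar Variance Controls Driven by a Wonham Filter:
Randomized Approximation at Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns a scalar diffusion whose drift and variance are controlled
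and whose coefficients depend on the Wonham filter of a hidden Markov chain
with $m$ states. The usual Markov chain approximation puts a grid on the
probability simplex, so the exponent of its cost grows with $m$. We remove this
dependence when the chain and its observation are uncontrolled and independent
of the state noise, the data satisfy Lipschitz and growth conditions, and the
variance is bounded above and away from zero. A randomized algorithm finds the
value with root mean square error $\e$, and a control that is $\e$-optimal on
average, using $O(\e^{-C})$ evaluations of the Hamiltonian and terminal cost
and $O(m^2\e^{-C})$ further operations. The exponent $C$ is large but does not
depend on $m$. The same bounds hold for interior points of the mean-variance
efficient frontier with nondegenerate volatility and a compact convex control
set bounded away from zero. They also hold if the set contains zero and is
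conic there, provided the riskless rate does not depend on the regime and a
uniformly positive excess rate is available.

\para{Key Words.} Mean-variance control, Wonham filter, Markov chain
approximation, multilevel Monte Carlo, curse of dimensionality.
\end{abstract}

\section{Introduction}
In a networked system such as a vehicle platoon, a resource has to be divided
among nodes whose behavior depends on road, traffic, and weather conditions.
Several such tasks were cast in \cite{YYWZ} as mean-variance problems for
switching diffusions. The conditions are usually seen only through a noisy
sensor, and they are numerous: three factors with five levels each already give
$125$ regimes.

The mean-variance criterion goes back to Markowitz \cite{M}. Its
continuous-time version was solved by linear quadratic methods in \cite{ZL},
and with an observed regime in \cite{ZY}. These explicit solutions are lost
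when the control is confined to a compact set. For that case, with a hidden
regime that affects the volatility, Yang, Yin, and Zhang \cite{YYZ} proposed a
numerical method. They let the Wonham filter drive the total flow, replace the
flow by a controlled Markov chain as in \cite{KD}, and discretize the filter
directly. Their value iteration nevertheless runs over a grid on the simplex.
For $m$ regimes and mesh $h$, this grid has order $h^{-(m-1)}$ points, and
their example has $m=2$. The schemes of \cite{PRS,ZJWY,DPY} also discretize or
quantize the space of filters. This paper asks whether it is enough to simulate
the filter, at a cost polynomial in both $m$ and the reciprocal accuracy
$1/\e$.

The available simulation methods do not settle the question. For linear
problems one can solve a one-dimensional equation along each simulated factor
path \cite{LP}, but in a control problem this lets the controller see the
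future. Sampling trees avoid that error at a size exponential in the number of
time steps \cite{KMN,LS}, which here is a power of $1/\e$; see \cite{SHK} for
multilevel improvements at a fixed number of stages. The closest results
concern multilevel Picard iterations. These have polynomial cost for semilinear
equations \cite{EHJK,HJK,PT}, and for Bellman equations whose discount factor
stays away from one \cite{BJKK}. In our problem the control of the variance
makes the equation fully nonlinear, the filter is driven by a single noise, and
the one-step discount factor tends to one. We know of no earlier polynomial
bound for it.

Our method uses two known ideas and adds a third. First, comparison with the
heat equation turns a uniformly parabolic equation in one space variable into a
contraction in $L^2$. This is the classical argument of Cordes and Campanato;
see \cite{SS,Mi} for Bellman equations under such conditions. Second, we
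telescope the Picard iterates as in \cite{EHJK,BJKK}, following the multilevel
principle of \cite{He,Gi}. These steps leave a difficulty: each iteration
involves conditional expectations on all time scales, and the numbers of scales
multiply under nesting. We therefore start every simulated branch \emph{before}
the time at which it is needed, with a lag proportional to its length. The lag
has a small effect in operator norm. It also causes a long branch to overwrite
the much shorter branches preceding it, so that only polynomially many
different paths occur.

The contributions of this paper are as follows.
\begin{itemize}
\item[(1)] For a scalar state with uniformly nondegenerate controlled variance,
Lipschitz data, and a filter that is uncontrolled and independent of the state
noise, we compute the value and a near-optimal control at polynomial cost
(Theorem~\ref{main}). A pointwise minimization over the control set counts as
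one step. Apart from such evaluations, $m$ enters only through the cost
$O(m^2)$ of a filter update. No convexity is assumed, and bang-bang controls
are allowed.
\item[(2)] We introduce lagged branching and use it to solve a class of
contractive backward recursions with a deterministic symmetric linear part
(Theorem~\ref{ml}). The driving process only has to be simulable. It may be
non-Markovian and of any dimension.
\item[(3)] For the system of \cite{YYZ} with nondegenerate volatility and a
compact convex control set, we compute interior efficient points and nearly
efficient controls at polynomial cost (Theorem~\ref{mv}). The control set
either stays away from zero, or contains zero under the additional conditions
(A4)(b) below. In the latter case the variance degenerates.
\end{itemize}

Section~\ref{sec:for} describes the model and the measure of cost.
Section~\ref{sec:dis} constructs the discrete scheme and rewrites it as a
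contraction. Section~\ref{sec:opt} gives the randomized algorithm, and
Section~\ref{sec:con} proves the main theorems. Section~\ref{sec:exm} contains
an example and a discussion of scope.

\section{Formulation}\label{sec:for}
Let $\alpha(\cdot)$ be a continuous-time Markov chain on $\{1,\ldots,m\}$ with
generator $Q=(q_{ij})$ and known initial law. It is observed through
\[
dy(t)=g(\alpha(t))dt+\sigma_0dw_2(t),\qquad y(0)=0,
\]
where $\sigma_0>0$ and $w_2$ is a scalar Brownian motion. The row vector $p(t)$
with entries $p^i(t)=P(\alpha(t)=i\mid y(s),s\le t)$ is the Wonham filter
\cite{Wo}. With $\bar g=\sum_ig(i)p^i$, it solves
\[
dp^i=\sum_jq_{ji}p^jdt+\sigma_0^{-2}p^i(g(i)-\bar g)(dy-\bar g\,dt).
\]
Distances between probability vectors are taken in the $\ell^1$ norm.

Let $w_1$ be a $d$-dimensional Brownian motion, with $\alpha$, $w_1$, $w_2$
independent, and let $(\F_t)$ be the filtration of $(y,w_1)$. An admissible
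control is a progressively measurable process with values in a compact metric
space $\U$. The scalar state and the cost are
\begin{align}
dx(t)&=b(t,x(t),p(t),u(t))dt+\sigma(t,x(t),p(t),u(t))dw_1(t),\quad x(0)=0,
\label{sys}\\
J(u)&=E\Big[\int_0^Tf(t,x(t),p(t),u(t))dt+\phi(x(T),p(T))\Big].\notag
\end{align}
Put $V=\inf_uJ(u)$ and $a=|\sigma|^2$. Other initial states are covered by
translation. For constants $K,M\ge2$, we use the following conditions.
\begin{itemize}
\item[(A1)] The functions $b,\sigma,f$ are continuous, $|b|\le K(1+|x|)$, and
$K^{-1}\le a\le K$.
\item[(A2)] For all $i$, $|q_{ii}|\le M$ and $|g(i)|\le M\sigma_0$. For each
$R\ge0$, on $\{|x|\le R\}$ and uniformly in $u$, the number $Me^{KR}$ bounds
$|f|$ and $|\phi|$, the Lipschitz constants of $b,\sigma,f,\phi$ in $(t,x,p)$,
and the Lipschitz constant of $\phi_x$ in $x$.
\end{itemize}

The mean-variance system of \cite{YYZ} has $\U\subset\rr^d$ and
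\begin{equation}\label{mvsys}
dx=[\wdh r(t,p(t))x+\wdh B(t,p(t))u]dt+u'\wdh\sigma(t,p(t))dw_1,\qquad x(0)=x_0.
\end{equation}
Here $\wdh r(t,p)=\sum_ir(t,i)p^i$ averages the riskless rate, and $\wdh B$ and
$\wdh\sigma$ average in the same way the row vector $B(t,i)$ of excess rates
and the matrix $\bar\sigma(t,i)$ of volatilities. The efficient frontier is
determined by
\[
\Phi(\kappa)=\inf\{{\rm Var}\,x(T):\ Ex(T)=\kappa\}.
\]

\begin{rem}{\rm
We take the filter-driven systems \eqref{sys} and \eqref{mvsys} as given. If a
hidden chain enters only the costs, conditioning turns the partially observed
problem exactly into \eqref{sys}. If it enters the dynamics, replacing the
coefficients by their conditional means is a modeling step (compare
\cite{KLS}), and we do not assert that it preserves the value.}
\end{rem}

Cost is measured in the real number model. An \emph{operation} is an arithmetic
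operation, comparison, rounding, exponential, logarithm, or draw of a uniform
or normal variable. A \emph{call} is an evaluation at one point of $\phi$, or
of the Hamiltonian
\[
\min_{u\in\U}\{\tfrac12a(t,x,p,u)z_2+b(t,x,p,u)z_1+f(t,x,p,u)\}
\]
together with a Borel choice of minimizer. The same pointwise minimization
occurs in every Markov chain approximation.

Fix $\e\in(0,1)$. Throughout, $C$ is a positive constant depending only on $K$
and $T$, and $\Theta$ is a number of the form $(M/\e)^C$. Both may change from
line to line. Neither depends on $m$ or on the step sizes.

\section{Discrete-time Approximation Scheme}\label{sec:dis}
We first make the state space compact. By (A1), Gronwall's inequality, and the
exponential martingale inequality, $x^*=\sup_{t\le T}|x(t)|$ satisfies
$P(x^*\ge s)\le Ce^{-s^2/C}$ for every control. For an integer $R\ge1$, let
$\chi$ be the odd $8R$-periodic function whose derivative is $1$ on $[0,R]$,
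$-1$ on $[3R,4R]$, and linear in between. Then $\chi(x)=x$ on $[-R,R]$ and
$|\chi(x)|\le\min(|x|,2R)$.

Replace $x$ by $\chi(x)$ in $b,\sigma,f,\phi$, and denote the new cost and
value by $\wdt J$ and $\wdt V$. The new state obeys the same tail bound, and
the two states agree until they leave $[-R,R]$. Hence, for a suitable
$R=\lceil C\sqrt{\log(M/\e)}\,\rceil$,
\begin{equation}\label{loc}
|J(u)-\wdt J(u)|\le CMe^{-R^2/C}\le\e/8.
\end{equation}
This holds for every admissible control. It also holds when both systems use
the same feedback law that reads the state at finitely many fixed times. Until
the end of the proof of Theorem~\ref{main}, $b,\sigma,f,\phi$ denote the
periodic functions. Their bounds and Lipschitz constants in (A2) are at most
$\Theta$, and $|b|\le\bar b:=K(1+2R)$.

Let the space step $h_1$ be the reciprocal of an integer, with
$h_1\le\min(1/M,1/(K\bar b))$. Put $N=\lceil Th_1^{-8}\rceil$, $h_2=T/N$, and
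$t_n=nh_2$. Then $h_2\le h_1^8$, $2Kh_2\le h_1^2$, and $Mh_2\le1$.

To discretize the filter, let $(\alpha_n)$ be a chain with initial law $p(0)$
and transition matrix $I+h_2Q$. Let $P^h$ be the law of $(y,w_1)$ when the
drift of $y$ on $[t_n,t_{n+1})$ is $g(\alpha_n)$. It is equivalent to the true
law $P$. We regard $p(\cdot)$, controls, and states as functionals of
$(y,w_1)$, so they are defined under both laws. Put
$\omega_{n+1}=y(t_{n+1})-y(t_n)$. By Bayes' formula, the conditional law $p_n$
of $\alpha_n$ given $\F_{t_n}$ satisfies $p_0=p(0)$ and
\[
p_{n+1}\ \propto\
\Big(p_n^i\exp\big[\sigma_0^{-2}(g(i)\omega_{n+1}-\tfrac12h_2g(i)^2)\big]\Big)_{i\le m}
(I+h_2Q).
\]
Under $P^h$, the law of $\omega_{n+1}$ given $\F_{t_n}$ is the normal mixture
$\sum_ip_n^i\,\mathcal N(g(i)h_2,\sigma_0^2h_2)$. Thus
$\omega=(\omega_1,\ldots,\omega_N)$ can be simulated by a recursion
\begin{equation}\label{sim}
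\omega_{n+1}=\Psi_n(\omega_1,\ldots,\omega_n,\xi_{n+1})
\end{equation}
with i.i.d.\ seeds $\xi_n$, at $O(m^2)$ operations per step. We write $E^h$ for
expectation under $P^h$, and $E_n$ for the conditional expectation given
$\omega_1,\ldots,\omega_n$, with $E_n=E^h$ for $n\le0$.

\begin{lem}\label{filt}
Under {\rm(A2)}, the total variation norm of $P-P^h$ is at most
$\Theta\sqrt{h_2}$, and $E^h|p(t)-p_n|\le\Theta\sqrt{h_2}$ for
$t_n\le t\le\min(t_{n+1},T)$.
\end{lem}

\para{Proof.} Condition on $\alpha(\cdot)$ and replace the drift $g(\alpha(t))$
by $g(\alpha(t_n))$ on each interval. By Girsanov's theorem, the mean relative
entropy is at most $\frac12T\cdot4M^2\cdot Mh_2$. Next replace $(\alpha(t_n))$
by $(\alpha_n)$, and note that each row of $e^{h_2Q}-I-h_2Q$ has $\ell^1$ norm
at most $2M^2h_2^2$. By Pinsker's inequality, the joint laws of the sampled
chain and $y$ in the two models differ by at most $\Theta\sqrt{h_2}$. This
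proves the first assertion.

Let $\Pi$ be the true law of $(\alpha(t),y|_{[0,t]})$. Replace $\alpha(t)$ by
$\alpha(t_n)$, remove the drift of $y$ on $[t_n,t]$, and then replace
$(\alpha(t_n),y|_{[0,t_n]})$ by its counterpart in the discrete model. These
changes cost at most $2Mh_2$, $M\sqrt{h_2}$, and $\Theta\sqrt{h_2}$ in total
variation. Call the resulting law $\Pi'$. The conditional law of the first
coordinate given the second is $p(t)$ under $\Pi$ and $p_n$ under $\Pi'$. The
triangle inequality gives $E|p(t)-p_n|\le2\|\Pi-\Pi'\|$, and the first
assertion lets us replace $E$ by $E^h$.\qed

For $8R$-periodic functions $v$ on $h_1\mathbb Z$, put $\tau v(x)=v(x+h_1)$ and
\[
D^+=\frac{\tau-I}{h_1},\qquad D=\frac{\tau-\tau^{-1}}{2h_1},\qquad
\Delta=\frac{\tau-2I+\tau^{-1}}{h_1^2}.
\]
Let $\|v\|^2=h_1\sum_xv(x)^2$, summed over one period, so that
$|v|_\infty\le h_1^{-1/2}\|v\|$. With the coefficients evaluated at
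$(t_n,x,p_n,u)$, define
\[
\op_n^uv(x)=\tfrac12a\,\Delta v(x)+b\,Dv(x)+f,\qquad
H_n(v)(x)=\min_{u\in\U}\op_n^uv(x).
\]
The scheme is
\begin{equation}\label{dp}
V_N=\phi(\cdot,p_N),\qquad W_n=E_nV_{n+1},\qquad V_n=W_n+h_2H_n(W_n).
\end{equation}
It is the dynamic programming equation of the locally consistent chain that
moves by $\pm h_1$ with probabilities $h_2(a\pm h_1b)/(2h_1^2)$ and otherwise
stays put. By the choice of steps, these numbers are nonnegative and their sum
is at most one. Therefore
\begin{equation}\label{sup}
|V_n|_\infty+|W_n|_\infty\le\Theta,\qquad|V_n-W_n|_\infty\le\Theta h_2h_1^{-2}.
\end{equation}

We now rewrite \eqref{dp} as a contraction. Put
\[
A=-\tfrac K2\Delta,\quad\beta=2K^3\bar b^2,\quad\gamma=\frac1{1+\beta h_2},\quad
S=\gamma(I-h_2A),\quad\rho=1-\frac1{2K^2}.
\]
The matrix $S$ is symmetric with spectrum in $[0,1)$, and
$I-S=\gamma h_2(A+\beta)$. The choice of $R$ gives
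$\gamma^{-N}\le e^{\beta T}\le\Theta$. For $n<N$, define
\[
Y_n=\gamma^{N-n}(A+\beta)W_n,\qquad
G_n(v)=\gamma^{N-n}(H_n+A)\big(\gamma^{n-N}(A+\beta)^{-1}v\big).
\]
Let $Y_N=0$, and let $G_N$ be the constant map with value $V_N/h_2$. For a
process $X=(X_n)_{0\le n\le N}$ adapted to $\omega$, put $G(X)_n=G_n(X_n)$ and
\begin{equation}\label{K}
(\K X)_n=\sum_{r=1}^{N-n}(I-S)S^{r-1}E_nX_{n+r},\qquad
\nm X^2=h_2\sum_{n=0}^NE^h\|X_n\|^2.
\end{equation}

\begin{lem}\label{contr}
Under {\rm(A1)--(A2)}, $Y=\K G(Y)$. Moreover, $\nm{\K X}\le\nm X$, and each
$G_n$ is $\rho$-Lipschitz for the norm $\|\cdot\|$.
\end{lem}

\para{Proof.} For $n\le N-2$, \eqref{dp} gives
$W_n=E_n[(I-h_2A)W_{n+1}+h_2(H_{n+1}+A)(W_{n+1})]$. Multiplying by
$\gamma^{N-n}(A+\beta)$, we obtain
\[
Y_n=E_n[SY_{n+1}+(I-S)G_{n+1}(Y_{n+1})].
\]
This also holds for $n=N-1$, and iteration yields $Y=\K G(Y)$. In an
orthonormal eigenbasis of $S$, the weights in \eqref{K} are nonnegative with
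sum at most one. Thus $\nm{\K X}\le\nm X$ by the inequalities of Minkowski and
Jensen.

Since $(H_n+A)(v)=\min_u\{(1-a/K)Av+b\,Dv+f\}$, changing the argument by $v$
changes the value by at most $(1-K^{-2})\|Av\|+\bar b\|Dv\|$ in norm. Summation
by parts and the inequality $4\beta s\le(s+\beta)^2$ give
\begin{equation}\label{ell}
\|Av\|\le\|(A+\beta)v\|,\qquad
\|Dv\|^2\le\|D^+v\|^2=\frac2K\langle Av,v\rangle
\le\frac{\|(A+\beta)v\|^2}{2K\beta}.
\end{equation}
The Lipschitz constant of $G_n$ is therefore at most
$1-K^{-2}+\bar b/\sqrt{2K\beta}=\rho$.\qed

\section{Approximation of Optimal Controls}\label{sec:opt}
Until the end of the proof of Theorem~\ref{ml}, only the following structure is
used. The process $\omega$ is generated by a Borel recursion \eqref{sim}. The
matrix $S$ is deterministic and symmetric, with spectrum in $[0,1]$. Each
$G_n(v)$ is a Borel function of $(\omega_1,\ldots,\omega_n,v)$ that is
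$\rho$-Lipschitz in $v$, where $\rho<1$, and $\nm{G(0)}<\infty$. Finally, $Y$
is the unique solution of $Y=\K G(Y)$.

\subsection{Lagged Branching}
Let $s$ be real and let $\xi=(\xi_1,\ldots,\xi_N)$ be a seed sequence. Denote
by $\omega\oplus_s\xi$ the path that keeps the coordinates of $\omega$ with
index at most $\lceil s\rceil$ and generates the others from $\xi$ by
\eqref{sim}. A branch from an earlier time overwrites a branch from a later
time:
\begin{equation}\label{erase}
(\omega\oplus_s\xi)\oplus_{s'}\xi'=\omega\oplus_{s'}\xi'\qquad\text{if }s'\le s.
\end{equation}
For integers $n$ and $\mu$, where $\mu$ may be negative, put
$s(n,\mu)=2^\mu(\lfloor2^{-\mu}n\rfloor-1)$. Then
\begin{equation}\label{lag}
s(n,\mu)\in2^\mu\mathbb Z,\qquad2^\mu\le n-s(n,\mu)<2^{\mu+1}.
\end{equation}
The upper bound will control the error, and the lower bound will control the
cost. Given an integer $\ell\ge2$ and independent seed sequences
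$\xi^1,\ldots,\xi^{2^\ell}$, define
\[
(\K_\ell X)_n(\omega)=2^{-\ell}\sum_{\iota=1}^{2^\ell}\sum_{r=1}^{N-n}
(I-S)S^{r-1}X_{n+r}\big(\omega\oplus_{s(n,\lfloor\log_2r\rfloor-\ell)}\xi^\iota\big).
\]
For fixed seeds, $\K_\ell X$ is again adapted. The seeds are independent of
$(y,w_1)$, and $\EE$ denotes expectation over them.

\begin{lem}\label{one}
For every adapted Borel process $X$ that does not depend on these seeds,
\[
\EE\nm{\K_\ell X-\K X}^2\le12\cdot2^{-\ell}\nm X^2.
\]
\end{lem}

\para{Proof.} By diagonalizing $S$, we may assume that $S$ and $X_n$ are
scalars. Put $X_n=0$ for $n>N$. The weights $\pi_r=(1-S)S^{r-1}$ are
nonincreasing with sum at most one. Hence $c_j=2^j\pi_{2^j}$ satisfies
$\sum_{j\ge0}c_j\le2$, and
\begin{equation}\label{cs}
\Big|\sum_{2^j\le r<2^{j+1}}\pi_rz_r\Big|^2
\le c_j^2\,2^{-j}\sum_{2^j\le r<2^{j+1}}z_r^2
\end{equation}
for all real $z_r$. Fix $j$, and consider only the terms with
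$2^j\le r<2^{j+1}$ in the two operators. Write $\mu=j-\ell$ and
$n^-=\lceil s(n,\mu)\rceil$.

Given $\omega$, this part of $(\K_\ell X)_n$ is an average of $2^\ell$
independent variables with mean $\sum_r\pi_rE_{n^-}X_{n+r}$. Each branched path
has the same unconditional law as $\omega$. By \eqref{cs}, the sampling error
contributes at most $2^{-\ell}c_j^2\nm X^2$ to the mean square norm.

For the bias, orthogonality of martingale differences gives
\[
E^h|(E_n-E_{n^-})X_{n'}|^2=\sum_{n^-<i\le n}E^h|(E_i-E_{i-1})X_{n'}|^2.
\]
If $n^-<i\le n$, then $1\le n-i+1<2^{\mu+1}$ by \eqref{lag}. Each $i$ therefore
occurs for at most $2^{\mu+1}$ values of $n$. For fixed $n'$, the sum of the
display over $n$ is thus at most $2^{\mu+1}E^h|X_{n'}|^2$. By \eqref{cs}, the
squared norm of the bias is at most
$c_j^22^{-j}2^{\mu+1}\nm X^2=2\cdot2^{-\ell}c_j^2\nm X^2$.

The root mean square error for scale $j$ is at most
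$\sqrt3\,c_j2^{-\ell/2}\nm X$. Summing over $j$ proves the lemma.\qed

\subsection{Approximation of $(Y,V,u)$}
Let $c$ be the least integer with $2^{c/2}\ge32/(1-\rho)$. Take independent
seed sequences $\xi^{k,\iota}$ for $k\ge1$ and $1\le\iota\le2^{ck}$. Write
$\K^k_\ell$ for $\K_\ell$ built from $\xi^{k,1},\ldots,\xi^{k,2^\ell}$. Define
adapted processes by $Y^0=0$ and
\begin{equation}\label{mlp}
Y^k=\sum_{j=0}^{k-1}\K^k_{c(k-j)}X^j,\qquad
X^0=G(0),\qquad X^j=G(Y^j)-G(Y^{j-1})\quad(j\ge1).
\end{equation}
The seeds are drawn once and used in all evaluations. Thus $Y^k_n$ is a single
function of the path, and its values can be stored and reused.

\begin{thm}\label{ml}
Under the conditions at the beginning of this section, the following hold with
$\bar\rho=(1+\rho)/2$.
\begin{itemize}
\item[\rm(i)] $(\EE\nm{Y^k-Y}^2)^{1/2}\le\bar\rho^{\,k}\nm{G(0)}/(1-\rho)$.
\item[\rm(ii)] For every $n$, every $\omega$, and all seeds, the recursive
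evaluation of $Y^k_n(\omega)$ involves at most $4N^22^{6ck}$ different paths.
The number of operations, steps of \eqref{sim}, and evaluations of $G$ needed
is polynomial in $N$, $2^{ck}$, and the size of $S$.
\end{itemize}
\end{thm}

\para{Proof.} (i) Let $e_k$ be the left side and put
$e_*=\nm{G(0)}/(1-\rho)$. Then $e_0=\nm Y\le e_*$. Since
$\sum_{j<k}X^j=G(Y^{k-1})$,
\[
Y^k-Y=\K[G(Y^{k-1})-G(Y)]+\sum_{j<k}(\K^k_{c(k-j)}-\K)X^j.
\]
Suppose that $e_j\le e_*\bar\rho^{\,j}$ for $j<k$. As $\bar\rho\ge1/2$, the
root mean square norm of $X^j$ is at most
$3e_*\bar\rho^{\,j}\le3e_*\bar\rho^{\,k-1}2^{k-j-1}$. The process $X^j$ uses
only seeds of levels below $k$, so Lemma~\ref{one} applies conditionally on
those seeds. With $\vartheta=2^{1-c/2}\le(1-\rho)/16$ and $\sqrt{12}\le4$, we
get
\[
e_k\le e_*\bar\rho^{\,k-1}\Big(\rho+\frac{6\vartheta}{1-\vartheta}\Big)
\le e_*\bar\rho^{\,k}.
\]

(ii) Every evaluation is reached by a finite sequence of triples
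$(k_i,n_i,\omega^i)$, recording level, time, and path, which starts at
$(k,n,\omega)$. Step $i$ leads from the $i$th triple to the next. It has
integer parameters $\ell_i,\mu_i,\iota_i$ and a branching time
$s_i=s(n_i,\mu_i)$ such that
\begin{gather*}
2\le\ell_i\le c(k_i-k_{i+1}),\qquad
1\le2^{\mu_i+\ell_i}\le n_{i+1}-n_i<2^{\mu_i+\ell_i+1},\\
1\le\iota_i\le2^{\ell_i},\qquad
\omega^{i+1}=\omega^i\oplus_{s_i}\xi^{k_i,\iota_i}.
\end{gather*}
Say that step $i$ \emph{survives} if $s_{i'}>s_i$ for all later steps $i'$. By
\eqref{erase}, all other steps are overwritten. The final path is therefore
determined by $\omega$ and the list of $(k_i,\mu_i,s_i,\iota_i)$ over the
surviving steps. We count these lists.

Let $i$ survive and let $i^+$ be the next surviving step. By \eqref{lag},
\[
n_{i+1}-s_i\le2^{\mu_i+1}+2^{\mu_i+\ell_i+1}\le2^{\mu_i}4^{\ell_i}.
\]
For each later step $i'$, survival and the lower bound in \eqref{lag} give
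\begin{equation}\label{key}
n_{i'}-s_i>n_{i'}-s_{i'}\ge2^{\mu_{i'}}.
\end{equation}
It follows that
$n_{i'+1}-s_i\le(1+2^{\ell_{i'}+1})(n_{i'}-s_i)\le4^{\ell_{i'}}(n_{i'}-s_i)$.
Put $\nu_i=\mu_i+2ck_i$. Multiplying these inequalities over $i<i'<i^+$, we
find
\begin{equation}\label{gap}
n_{i^+}-s_i\le2^{\mu_i}4^{c(k_i-k_{i^+})}=2^{\mu_{i^+}}\,2^{\nu_i-\nu_{i^+}}.
\end{equation}
Together with \eqref{key}, this shows that $\nu_{i^+}<\nu_i$.

Along the surviving steps, both $k_i$ and $\nu_i$ thus decrease strictly, so
each sequence is determined by its set of values. The $k_i$ form a subset of
$\{1,\ldots,k\}$, which gives at most $2^k$ choices. Since
$-ck_i\le\mu_i\le\log_2N$, the $\nu_i$ form a set of integers in
$[1,\log_2N+2ck]$, which gives at most $N4^{ck}$ choices. Fix both sets. They
determine the $\mu_i$.

We have $\iota_i\le2^{c(k_i-k_{i^+})}$, with $k_{i^+}=0$ for the last surviving
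step. Hence there are at most $2^{ck}$ choices of seeds. If $i_0$ is the first
surviving step, then $s_{i_0}$ is a multiple of $2^{\mu_{i_0}}$ in $(-N,N)$,
which allows at most $3N2^{-\mu_{i_0}}$ values. Given $s_i$, the time $s_{i^+}$
is a multiple of $2^{\mu_{i^+}}$ with $0<s_{i^+}-s_i<n_{i^+}-s_i$. By
\eqref{gap}, it has at most $2^{\nu_i-\nu_{i^+}}$ possible values. The product
of these numbers telescopes, so there are at most
$3N2^{\nu_{i_0}-\mu_{i_0}}\le3N4^{ck}$ choices of times. Including the empty
list, the total is at most
\[
1+2^k\cdot N4^{ck}\cdot2^{ck}\cdot3N4^{ck}\le4N^22^{6ck}.
\]

To carry out the evaluation, store each value under its level, time, and list.
A new branch at time $s$ deletes the entries with $s_i\ge s$ and appends one
entry. Each stored value is computed once, from at most $2kN2^{ck}$ others.
This proves the cost bound.\qed

Returning to the control problem, put
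\begin{equation}\label{out}
\wdh W_n=\gamma^{n-N}(A+\beta)^{-1}Y^k_n,\qquad
\wdh V=\tfrac16\big[\wdh W_0(-h_1)+4\wdh W_0(0)+\wdh W_0(h_1)\big].
\end{equation}
Let $\bar x_n$ be the grid point nearest to $x(t_n)$. At time $t_n$, the
controller evaluates $\wdh W_n$ at the increments $\omega_1,\ldots,\omega_n$
actually observed, and uses the constant action
\begin{equation}\label{ctrl}
\wdh u(t)\in\mathop{\rm argmin}_{u\in\U}\op_n^u\wdh W_n(\bar x_n),
\qquad t_n\le t<t_{n+1}.
\end{equation}

\section{Convergence}\label{sec:con}
It remains to compare \eqref{dp} with the diffusion, at a rate that does not
depend on $m$. We do this by a verification argument, for which
Lemma~\ref{contr} supplies enough regularity in $x$. Define
\[
\Xi_n=|\tau\Delta W_n-\Delta W_n|_\infty
+h_1\big(1+|\Delta W_n|_\infty+|D^+W_n|_\infty\big).
\]

\begin{lem}\label{reg}
Under {\rm(A1)--(A2)},
\[
h_2\sum_{n<N}E^h\Xi_n\le\Theta h_1^{1/2},\qquad
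h_2\sum_{n<N}E^h|V_{n+1}-W_n|_\infty\le\Theta h_1^{5/2}.
\]
\end{lem}

\para{Proof.} Write $Y=Y^\phi+\K G^\circ(Y)$, where $G^\circ$ is $G$ with $G_N$
replaced by zero and $Y^\phi_n=h_2^{-1}(I-S)S^{N-n-1}E_nV_N$ for $n<N$. Summing
a geometric series in the eigenbasis of $S$ gives
\[
\nm{Y^\phi}^2\le h_2^{-1}E^h\langle(I-S)V_N,V_N\rangle
\le E^h\big[\tfrac K2\|D^+V_N\|^2+\beta\|V_N\|^2\big]\le\Theta.
\]
Since $\phi_x$ is Lipschitz, the same estimate for $D^+V_N$ gives
$\nm{\tau Y^\phi-Y^\phi}\le\Theta h_1$. Also $\nm{G^\circ(0)}\le\Theta$, so
Lemma~\ref{contr} yields $\nm Y\le\Theta$.

For $n<N$, let $G^\tau_n$ be $G_n$ with its coefficients translated by $h_1$.
It is $\rho$-Lipschitz, and $\tau G_n(v)=G^\tau_n(\tau v)$. By (A2) and
\eqref{ell}, $\|G^\tau_n(v)-G_n(v)\|\le\Theta h_1(1+\|v\|)$. As $\tau$ commutes
with $\K$,
\[
\nm{\tau Y-Y}\le\Theta h_1+\rho\nm{\tau Y-Y}+\Theta h_1(1+\nm Y).
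\]
Hence $\nm{\tau Y-Y}\le\Theta h_1$. By \eqref{ell},
$\Xi_n\le\Theta h_1^{-1/2}\|\tau Y_n-Y_n\|+\Theta h_1^{1/2}(1+\|Y_n\|)$, and
the first assertion follows.

At each grid point, \eqref{sup} and $W_n=E_nV_{n+1}$ give
\[
\sum_{n<N}E^h(V_{n+1}-W_n)^2=\sum_{n<N}E^h(V_{n+1}^2-W_n^2)
\le E^hV_N^2+\sum_{n<N}E^h(V_n^2-W_n^2)\le\Theta h_1^{-2}.
\]
There are $8R/h_1$ grid points in a period, so
$\sum_nE^h|V_{n+1}-W_n|_\infty^2\le\Theta h_1^{-3}$. The second assertion
follows from the Cauchy--Schwarz inequality and $h_2\sqrt N\le Ch_1^4$.\qed

For an admissible control of the periodic system, define
\[
\mathcal R(u)=E^h\sum_{n<N}\int_{t_n}^{t_{n+1}}
\big[\op_n^{u(t)}W_n-H_n(W_n)\big](\bar x_n)\,dt\ \ge0,
\]
and put $\overline V=\frac16[W_0(-h_1)+4W_0(0)+W_0(h_1)]$.

\begin{lem}\label{ver}
Under {\rm(A1)--(A2)},
$|\wdt J(u)-\overline V-\mathcal R(u)|\le\Theta h_1^{1/2}$ for every admissible
$u$.
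\end{lem}

\para{Proof.} Let $\I v(z)=\sum_{x\in h_1\mathbb Z}v(x)\mathcal B((z-x)/h_1)$,
where $\mathcal B$ is the centered cubic B-spline. Then $\I v$ is of class
$C^2$ and $\overline V=\I W_0(0)$. The numbers $\I v(z)$, $(\I v)'(z)$, and
$(\I v)''(z)$ are convex combinations of values of $v$, $D^+v$, and $\Delta v$,
respectively, at grid points within $2h_1$ of $z$. It follows from the
definition of $\Xi_n$ and the Lipschitz bounds that, for every real $z$, grid
point $x$, and $u\in\U$,
\begin{equation}\label{cons}
\big|\tfrac12a\,(\I W_n)''(z)+b\,(\I W_n)'(z)+f-\op_n^uW_n(x)\big|
\le\Theta\,\Xi_n\Big(1+\frac{|z-x|}{h_1}\Big),
\end{equation}
where $a,b,f$ are evaluated at $(t_n,z,p_n,u)$. Apply this with $z=x(t_n)$ to
the grid points within $2h_1$ of $z$, and minimize over $u$. We obtain
\begin{equation}\label{consH}
\big|\I[H_n(W_n)](x(t_n))-H_n(W_n)(\bar x_n)\big|\le\Theta\,\Xi_n.
\end{equation}

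We work under $P^h$. Since $w_1$ is independent of $y$, it remains a Brownian
motion when the whole path of $y$ is added to $\F_0$. We may therefore apply
It\^o's formula to $\I V_{n+1}(x(t))$ on $[t_n,t_{n+1}]$. Moreover,
\[
E^h[\I V_{n+1}(x(t_n))\mid\F_{t_n}]=\I W_n(x(t_n))
=\I V_n(x(t_n))-h_2\I[H_n(W_n)](x(t_n)).
\]
Summing over $n$ gives
\begin{multline*}
E^h\Big[\I V_N(x(T))+\int_0^Tf\,dt\Big]-\I V_0(0)\\
=E^h\sum_{n<N}\int_{t_n}^{t_{n+1}}\Big\{\tfrac12a\,(\I V_{n+1})''(x(t))
+b\,(\I V_{n+1})'(x(t))+f-\I[H_n(W_n)](x(t_n))\Big\}dt,
\end{multline*}
with $a,b,f$ evaluated at $(t,x(t),p(t),u(t))$. By Lemma~\ref{filt},
\eqref{sup}, and the Lipschitz bound for $\phi$, the left side is within
$\Theta h_1$ of $\wdt J(u)-\overline V$.

On the right side, first replace $V_{n+1}$ by $W_n$. By Lemma~\ref{reg}, the
error is at most $\Theta h_1^{-2}h_1^{5/2}$. Next replace $(t,p(t))$ by
$(t_n,p_n)$ in the coefficients. By Lemma~\ref{filt} and \eqref{sup}, the error
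is at most $\Theta h_1^{-2}\sqrt{h_2}$. Finally, use \eqref{consH}, and
\eqref{cons} with $z=x(t)$ and $x=\bar x_n$, to reach $\mathcal R(u)$. The
variable $\Xi_n$ is $\F_{t_n}$-measurable, and
$E^h[|x(t)-\bar x_n|\mid\F_{t_n}]\le\Theta h_1$. The last error is thus at most
$\Theta h_2\sum_nE^h\Xi_n\le\Theta h_1^{1/2}$.\qed

\begin{thm}\label{main}
Assume {\rm(A1)--(A2)} for the system \eqref{sys}. There is a constant $C$,
depending only on $K$ and $T$, with the following property. For every
$\e\in(0,1)$, one can choose $h_1$ and $k$ in terms of $K,T,M,\e$ so that
\eqref{out} and \eqref{ctrl} satisfy
\[
\EE|\wdh V-V|^2\le\e^2,\qquad\EE J(\wdh u)\le V+\e.
\]
The computation of $\wdh V$ and of all actions of $\wdh u$ on $[0,T]$ takes at
most $(M/\e)^C$ calls and $m^2(M/\e)^C$ operations.
\end{thm}

\para{Proof.} The control \eqref{ctrl} with $W_n$ in place of $\wdh W_n$ has
$\mathcal R=0$. Since $\mathcal R\ge0$ for all controls, Lemma~\ref{ver} gives
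$|\wdt V-\overline V|\le\Theta h_1^{1/2}$. We have
$\nm{G(0)}^2\le\Theta/h_2$, so Theorem~\ref{ml}(i) yields
\[
\eta^2:=\EE E^h\max_{n<N}|\wdh W_n-W_n|_\infty^2
\le\Theta h_1^{-1}h_2^{-2}\bar\rho^{\,2k}.
\]
For the control $\wdh u$, the integrand in $\mathcal R$ is at most
\[
2\sup_u|\op_n^u\wdh W_n-\op_n^uW_n|_\infty\le\Theta h_1^{-2}|\wdh W_n-W_n|_\infty.
\]
Apply Lemma~\ref{ver} and \eqref{loc} for each choice of seeds. Both
$(\EE|\wdh V-V|^2)^{1/2}$ and $\EE J(\wdh u)-V$ are then at most
\[
\e/4+\Theta h_1^{1/2}+\Theta h_1^{-2}\eta.
\]
Choose $1/h_1=\lceil(M/\e)^C\rceil$ so that the second term is at most $\e/4$.
Then choose $k=\lceil C\log(M/\e)\rceil$ so that the third is at most $\e/4$.

The numbers $\rho$ and $c$ depend only on $K$. Hence $N$, $2^{ck}$, and the
number $8R/h_1$ of grid points are at most $(M/\e)^C$. An evaluation of $G_n$
takes one call per grid point and linear algebra on the grid. A step of
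\eqref{sim} takes $O(m^2)$ operations. The cost bound follows by applying
Theorem~\ref{ml}(ii) at each of the $N$ decision times.\qed

We turn to the mean-variance system \eqref{mvsys}, under the following
conditions.
\begin{itemize}
\item[(A3)] The set $\U\subset\rr^d$ is compact and convex. The quantities
$|x_0|$, $\max_\U|u|$, $|r|$, $|B|$, $|\bar\sigma|$ are at most $K$, and
$|v'\wdh\sigma(t,p)|\ge|v|/K$ for all $t$, $p$, and $v\in\rr^d$. The functions
$r,B,\bar\sigma$ are $M$-Lipschitz in $t$, $|q_{ii}|\le M$, and
$|g(i)|\le M\sigma_0$.
\item[(A4)] One of the following holds.
\begin{itemize}
\item[(a)] $|u|\ge1/K$ for all $u\in\U$.
\item[(b)] $0\in\U$, and $u/(K|u|)\in\U$ for all nonzero $u\in\U$. For all
$(t,p)$, $\max_{u\in\U}\wdh B(t,p)u\ge1/K$. The rate $r=r(t)$ does not depend
on the regime, its primitive is given, and
$\kappa\ge x_{\rm f}:=x_0\exp\int_0^Tr$.
\end{itemize}
\end{itemize}
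Case (a) is a quantitative form of the positivity of the diffusion coefficient
assumed in \cite{YYZ}. The conic condition in (b) holds, for large $K$, if $\U$
is a polytope containing zero or has zero in its interior.

In case (b), condition (A1) fails, and we restore it by a change of variables.
For $z_0>0$, put $z(t)=z_0+x_{\rm f}-x(t)\exp\int_t^Tr$. Then
\[
dz=-B_tu\,dt-u'\sigma_t\,dw_1,\qquad z(0)=z_0,
\]
where $B_t$ and $\sigma_t$ are $\wdh B(t,p(t))$ and $\wdh\sigma(t,p(t))$
multiplied by $\exp\int_t^Tr$.

\begin{lem}\label{deg}
Assume {\rm(A3)} and {\rm(A4)(b)}. There are $c_0,C_0>0$, depending only on $K$
and $T$, such that $\inf_uEz(T)^2$ is unchanged if only the controls
$u(t)=\psi(z(t))v(t)$ are allowed, where
\[
\psi(z)=1-\big((1-C_0z^+)^+\big)^2
\]
and $v$ is admissible with values in $\U_0=\{v\in\U:|v|\ge c_0\}$.
\end{lem}

\para{Proof.} These controls are admissible because $\U$ is convex and contains
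zero. To show that they suffice, divide $[0,T]$ into intervals of length
$\delta\le1$. Freeze $B_t$ and $\sigma_t$ at the left endpoints, and use
controls that are constant on each interval. The value functions of this
problem start from $z^2$ at time $T$ and satisfy
\[
F_n(z)=\min_{u\in\U}\Gamma_n(z,u),\qquad
\Gamma_n(z,u)=\int\bar F_n(z-u'\zeta)\,
\mathcal N(\delta B',\delta\sigma\sigma')(d\zeta).
\]
Here $B,\sigma$ are the frozen coefficients, and $\bar F_n$ is the conditional
mean of $F_{n+1}$ given $y$ up to time $n\delta$.

We claim that $0\le F_n(z)\le z^2$, that $F_n-z^2$ is concave, and that
$F_n-\varrho_nz^2$ is convex, where $\varrho_{T/\delta}=1$ and
$\varrho_n=\varrho_{n+1}/(1+C\delta)$. This follows by backward induction. The
upper bound uses $u=0$, and concavity is preserved under minima. For convexity,
the Cauchy--Schwarz inequality and $|Bu|\le C|u'\sigma|$ show that the
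quadratic form
\[
(z-\delta Bu)^2+\delta|u'\sigma|^2-z^2/(1+C\delta)
\]
is nonnegative. Thus $\Gamma_n-\varrho_nz^2$ is jointly convex in $(z,u)$, and
its minimum over the convex set $\U$ is convex in $z$.

Since $\varrho_n\ge1/C$, we have $z/C\le\bar F_n'(z)\le2z$ for $z>0$, and
Taylor's formula gives
\[
\delta|u|^2/C\le\Gamma_n(z,u)-\bar F_n(z)+\delta\bar F_n'(z)Bu\le C\delta|u|^2.
\]
Let $u^*$ be the minimizer at $z>0$. Comparison with $u=0$ gives
$|u^*|\le C_1z$, where $C_1\ge1$ depends only on $K,T$. Next take $\bar u\in\U$
with $B\bar u\ge1/C$, and compare with $s\bar u$, where $s$ is a small constant
multiple of $\min(z,1)$. This gives
\[
-C\delta z|u^*|\le\Gamma_n(z,u^*)-\bar F_n(z)\le-\delta z\min(z,1)/C,
\]
so $|u^*|\ge\min(z,1)/C$.

Take $C_0=KC_1$ and $v=u^*/\psi(z)$. Since
$\min(C_0z,1)\le\psi(z)\le\min(2C_0z,1)$, we have $|v|\ge c_0$ for a suitable
$c_0$. If $C_0z\ge1$, then $v=u^*\in\U$. Otherwise $|v|\le1/K$, so $v$ lies on
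the segment from $0$ to $u^*/(K|u^*|)$. In both cases $v\in\U_0$.

Switch the optimal discrete control off at the first grid time with $z\le0$.
This increases the cost by at most the expected maximum squared increment of
$z$, which is $O(\sqrt\delta)$ by a fourth moment bound. The resulting sequence
is the Euler scheme for
\begin{equation}\label{zpsi}
dz=-\psi(z)(B_tv\,dt+v'\sigma_t\,dw_1)
\end{equation}
under an admissible $\U_0$-valued step control. The function $\psi$ is bounded
and Lipschitz, and $B_t,\sigma_t$ are bounded with continuous paths. By
Gronwall's inequality, the Euler error tends to zero in $L^2$, uniformly in
$v$. The restricted infimum is therefore at most
$\limsup_{\delta\to0}F_0(z_0)$. Finally, every admissible $u$ is the $L^2$
limit of its averages over the preceding grid intervals, and these lie in $\U$.
Hence $\limsup_{\delta\to0}F_0(z_0)\le\inf_uEz(T)^2$.\qed

\begin{thm}\label{mv}
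Assume {\rm(A3)--(A4)} for the system \eqref{mvsys}, and suppose that
$\kappa-1/M$ and $\kappa+1/M$ are attainable values of $Ex(T)$. For every
$\e\in(0,1)$, a randomized algorithm computes a number $\wdh\Phi$ and an
admissible control such that
\[
\EE|\wdh\Phi-\Phi(\kappa)|^2\le\e^2,\qquad\EE|Ex(T)-\kappa|\le\e,\qquad
\EE\,{\rm Var}\,x(T)\le\Phi(\kappa)+\e.
\]
It uses at most $(M/\e)^C$ calls and $m^2(M/\e)^C$ operations, where $C$
depends only on $K$ and $T$. A call of the Hamiltonian forms
$\wdh r,\wdh B,\wdh\sigma$ and minimizes a quadratic function over $\U$ in case
{\rm(a)}, or over $\U_0$ in case {\rm(b)}.
\end{thm}

\para{Proof.} Introduce the Lagrangian value
\[
\Lambda(\lambda)=\inf_uE(x(T)+\lambda-\kappa)^2-\lambda^2
=\inf_u\big\{E(x(T)-\kappa)^2+2\lambda(Ex(T)-\kappa)\big\}.
\]
The set $\mathcal C$ of terminal states is convex, and its elements have $L^2$
norm at most $C$. The function
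$s\mapsto\inf\{E(x(T)-\kappa)^2:Ex(T)=\kappa+s\}$ is convex and finite near
zero, so it has a subgradient there. Hence
$\Phi(\kappa)=\max_\lambda\Lambda(\lambda)$. Moreover, $\Lambda$ is
$C$-Lipschitz, $\Lambda(0)\ge0$, and $\Lambda(\lambda)\le C-2|\lambda|/M$. It
is thus enough to consider $|\lambda|\le CM$. In case (b), the zero control
gives $\Lambda(\lambda)\le-(\kappa-x_{\rm f})^2=\Lambda(\kappa-x_{\rm f})$ for
$\lambda\ge\kappa-x_{\rm f}$. By continuity, the supremum is unchanged if we
also require $\lambda<\kappa-x_{\rm f}$.

Theorem~\ref{main} applies to each of the remaining $\lambda$. In case (a),
after translation by $x_0$, (A1)--(A2) hold with $K$ and $M$ replaced by $C$
and $CM^2$. In case (b), take $z_0=\kappa-\lambda-x_{\rm f}>0$, so that
$z(T)^2=(x(T)+\lambda-\kappa)^2$, and use Lemma~\ref{deg}. Let $Z$ solve
$Z'=\psi(Z)$ with $Z(0)=z_0$. Up to a translation, $C_0Z(x)$ equals
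$1+\tanh(C_0x)$ for $x\le0$ and $1+C_0x$ for $x\ge0$. By It\^o's formula, the
solution of \eqref{zpsi} is $Z(\wdt x(t))$, where
\[
d\wdt x=-\big[B_tv+\tfrac12\psi'(Z(\wdt x))|v'\sigma_t|^2\big]dt
-v'\sigma_t\,dw_1,\qquad\wdt x(0)=0.
\]
Here $Z>0$, $0<Z'\le1$, the derivative $\psi'$ is bounded and Lipschitz on
$(0,\infty)$, and $|v|\ge c_0$. With control set $\U_0$ and terminal cost
$Z^2$, this system satisfies (A1)--(A2) with constants $C$ and $CM^2$.

Take a $\delta$-net of the range of $\lambda$, with $n_0\le CM/\delta$ points.
Estimate $\Lambda$ at each point with root mean square error
$\delta/\sqrt{n_0}$. Let $\wdh\Phi$ be the largest estimate, attained at
$\wdh\lambda$. The largest error has root mean square at most $\delta$. Hence
$\wdh\Phi$ has root mean square error at most $C\delta$, and
$\delta_1=\Phi(\kappa)-\Lambda(\wdh\lambda)\ge0$ satisfies
$\EE\delta_1\le C\delta$. With fresh seeds, compute a control for $\wdh\lambda$
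whose excess cost $\delta_2$ satisfies $\EE\delta_2\le\delta$.

Let $X^*$ be the $L^2$ projection of the constant $\kappa-\wdh\lambda$ onto the
closure of $\mathcal C$. For $X\in\mathcal C$, the projection inequality reads
\[
E(X-\kappa)^2+2\wdh\lambda(EX-\kappa)\ge\Lambda(\wdh\lambda)+E(X-X^*)^2.
\]
In particular, the computed control satisfies $E(x(T)-X^*)^2\le\delta_2$.
Adding $2s(EX-\kappa)$ to both sides and minimizing over $X$ gives
$\Lambda(\wdh\lambda+s)\ge\Lambda(\wdh\lambda)+2s(EX^*-\kappa)-s^2$. With
$s=EX^*-\kappa$, this shows that $(EX^*-\kappa)^2\le\delta_1$. Therefore
$|Ex(T)-\kappa|\le\sqrt{\delta_1}+\sqrt{\delta_2}$, and
\[
{\rm Var}\,x(T)\le\Lambda(\wdh\lambda)+\delta_2-2\wdh\lambda(Ex(T)-\kappa)
\le\Phi(\kappa)+\delta_2+CM(\sqrt{\delta_1}+\sqrt{\delta_2}).
\]
The choice $\delta=\e^2/(CM^2)$ completes the proof.\qed

\section{An Example and Remarks}\label{sec:exm}
\subsection{An Example}
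\begin{exm}{\rm
Let $d=1$ and $x_0=\sigma_0=1$. For any $\theta_1,\ldots,\theta_m\in[1,2]$ and
any generator $Q$, put
\[
r(t,i)=t+\theta_i,\quad B(t,i)=1-2\theta_i,\quad\bar\sigma(t,i)=\theta_i,\quad
g(i)=1+\theta_i.
\]
For $m=2$ and $(\theta_1,\theta_2)=(1,2)$, these are the coefficients of the
two-node network in \cite{YYZ}. If $\U=[-2,-1/2]$, then (A3) and (A4)(a) hold
with $K=T+3$ and $M=\max(3,\max_i|q_{ii}|)$. If instead $\U=[-2,2]$ and
$r=t+1$, with the other coefficients unchanged, then (A3) and (A4)(b) hold for
$\kappa\ge x_{\rm f}$ with the same constants. In either case,
Theorem~\ref{mv} gives one exponent for all $m$, all $\theta_i$, and all $Q$. A
grid of mesh $h_1$ on the simplex has $\binom{1/h_1+m-1}{m-1}$ points.}
\end{exm}

\subsection{Further Remarks}
The hidden chain was used only through the simulation recursion \eqref{sim} and
Lemma~\ref{filt}. Suppose instead that $p(\cdot)$ is an uncontrolled diffusion
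of any dimension, driven by a Brownian motion $y$ independent of $w_1$, and
that its Euler scheme satisfies $E|p(t)-p_n|\le M\sqrt{h_2}$ on each time step.
If $b,\sigma,f,\phi$ satisfy (A1)--(A2) uniformly in $p$, the same proof
applies with $P^h=P$. Theorem~\ref{main} then holds with $m^2$ replaced by the
cost of one Euler step.

The results are statements about complexity. The exponent produced by the proof
is large, we have not optimized it, and no numerical experiments are reported.
The proofs do not cover correlation between the state noise and the
observation, control of the observation, or a vector state. When $0\in\U$, they
also leave open a regime-dependent riskless rate and an excess rate that may
vanish. In those cases the set on which the optimal variance degenerates moves
with the filter, and the change of variables used here is no longer available.

\end{document}
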